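# Shift-Aware Exploration with Rank-Optimal Regret in Non-Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary Reinforcement Learning (RL) in episodic Markov Decision Processes (MDPs) whose transition function shifts at unknown episodes. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and $L$ stationary segments, the best known regret guarantee has order $\sqrt{H^3SALK}$, so each shift costs as much as learning the MDP again. Yet shifts often have few causes, such as a slip level that changes all transitions at once. We prove that the price of a shift is set by the rank $d$ of the sequence of transition functions. A single algorithm has expected regret

$$\tilde{\mathcal O}\Big(\sqrt{H^3\min\{d,SA\}\,LK}+\mathrm{poly}(S,A,H)\,(\sqrt K+L)\Big).$$

It is not told the times, number, rank or directions of the shifts. It needs no density oracle and no reachability, separation or diversity assumption. The first term is optimal up to logarithms, and neither of the other two can be removed. The result is statistical: the algorithm is not computationally efficient, and the polynomial has large degree.

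## 1 Introduction

In non-stationary RL, an agent must keep acting well while its environment changes. The standard episodic model has a tabular MDP that is constant on each of $L$ unknown segments. The best guarantee in this model is $\tilde{\mathcal O}(\sqrt{H^3SALK})$, with a matching worst-case lower bound (Gerogiannis et al., 2026). This is the regret of an agent that forgets everything at each shift.

Bui et al. (2025) ask for a *shift-aware* agent. Their algorithm, DQUCB, fits a density to a short window of recent transitions, pooled over states and actions, and explores more when the likelihood drops. Their motivating example suggests why little data could suffice. A robot crosses a slippery grid, and the weather changes the slip level. This shift alters the whole transition table but has one cause. An agent that knew how weather acts could measure it in a few places and replan everywhere. Their analysis, which treats one shift and assumes a density-ratio oracle, does not capture this effect.

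We therefore ask whether an agent can learn *how* its environment shifts, and then pay only for the number of causes. There are three obstacles. A shift may improve actions that the agent no longer takes, so the agent must keep checking them cheaply. The data from which it learns the causes contain undetected shifts. Finally, a segment may end before the agent can tell whether a proposed set of causes explains it accurately enough.

| Method | Leading regret term | Additional requirements |
|---|---|---|
| DQUCB (Bui et al., 2025) | $\sqrt{H^5SAK}$, stated for one shift | density-ratio oracle |
| MASTER (Wei and Luo, 2021) | $\sqrt{H^5SALK}$ | none |
| DARLING (Gerogiannis et al., 2026) | $\sqrt{H^3SALK}$ | reachability, separated shifts |
| This paper | $\sqrt{H^3\min\{d,SA\}LK}$ | none |

*Table 1: Guarantees without knowledge of the shift times. Our term leads when $L$ and $K/L$ exceed a polynomial in $S,A,H,\log K$.*

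Our contributions, summarized in Table 1, are the following.

- We give an algorithm whose leading regret term replaces $SA$ by the rank $d$ of the shifts, without any information about them (Theorem 4.1). For the slippery grid, $d\le2$ however large the grid is.
- We show that this term is optimal in $H$, $d$, $L$ and $K$, up to logarithms (Theorem 4.2).
- We show that when shifts are very frequent, even rank two can force linear regret for longer than any fixed polynomial in $SA$ (Theorem 4.3). The term linear in $L$ therefore cannot be dropped.

## 2 Preliminary

### 2.1 Finite-horizon episodic MDP under distribution shifts

There are $S\ge2$ states, $A\ge2$ actions, a fixed initial state $s_1$, and known rewards $r_h(s,a)\in[0,1]$. Episode $k\in[K]$ uses a transition kernel $P^k=(P_h^k)_{h\in[H]}$. The sequence $P^1,\dots,P^K$ is unknown and fixed in advance. It has

$$L:=1+\#\{k:P^{k+1}\ne P^k\}$$

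segments. The agent plays a policy $\pi_k$ and observes its own trajectory. With $V^{k,\pi}_1$ the value of $\pi$ under $P^k$,

$$\mathrm{Regret}(K):=\sum_{k=1}^K\big(V_1^{k,*}-V_1^{k,\pi_k}\big)(s_1).$$

### 2.2 Rank of the shifts

View each $P_h^k$ as a vector with $S^2A$ entries. The *rank* of the sequence is

$$d:=\max_{h\in[H]}\ \dim\operatorname{span}\{P_h^1,\dots,P_h^K\}.$$

When the density ratios $P_h^k/P_h^1$ exist, they have the same rank. Three examples illustrate the definition.

- If $P^k=(1-e_k)P^{\rm move}+e_kP^{\rm slip}$, then $d\le2$ for any slip levels $e_k$ and any two unknown kernels.
- If $M$ unknown environments recur or are mixed, then $d\le M$.
- If at most $M$ unknown entries per step ever change, then $d\le M+1$.

## 3 Shift-Aware Learning of the Shift Subspace

The algorithm keeps a distribution over guesses of the subspace containing the kernels. It uses a sampled guess to detect and relearn cheaply. It updates the distribution with tests that tolerate undetected shifts.

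In this section and in the proof of the upper bound, rewards are divided by $H$, so returns lie in $[0,1]$.

**Basic objects.** A *row* is a triple $z=(h,s,a)$, and there are $N=SAH$ rows. A *cell* is a pair $y=(z,s')$. We write $P(z)$ for the next-state law and $P(y)$ for its entries. A *policy* is a distribution over deterministic Markov policies, sampled once per episode. Its probability of visiting $z$ is $\omega_P^\pi(z)$, its value is $J_P(\pi)$, and its gap is $g_P(\pi)=\max J_P-J_P(\pi)$. All three are affine in $\pi$.

The Hellinger distance is given by $D^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Let $D_\pi(P,Q)$ be this distance between the episode laws of $\pi$ under $P$ and $Q$, and let $D_*=\max_\pi D_\pi$.

**Constants.** Let $\iota=\lceil C_0\log(NK)\rceil$ for a large absolute constant $C_0$. Let $G$ be the least power of two that is at least $(N\iota)^4$. For now, suppose a rank bound $d<SA$ is given, and set

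$$c=2^{14}dH\iota\le G,\qquad \Delta_0=G^{-16},\qquad \alpha=G^{-17},\qquad T_0=G^{71},\qquad B=T_0^2 .$$

**Shift models.** A *shift model* is a product $U=U_1\times\dots\times U_H$ of subspaces of dimension at most $d$. For a set $Z$ of rows, $\mathrm{dist}_Z(P,U)$ is the Euclidean distance from $P$ to $U$ after restricting both to the cells of $Z$. Let $\mathcal K(U)$ be the set of kernels within Euclidean distance $(NK)^{-10}$ of $U$.

Rounding orthonormal bases to a fine grid gives a finite family $\mathcal U$ of shift models with $\log|\mathcal U|\le G$. For every sequence of rank at most $d$, some $U^\circ\in\mathcal U$ has all $P^k\in\mathcal K(U^\circ)$.

We use five routines.

**Sketch$(\lambda)$** learns a rough tabular model. Before each episode, let $\hat P$ be the empirical kernel of this run, arbitrary on unvisited rows. Put

$$u(z)=\frac1{1+\#\text{visits to }z},\qquad b(\pi)=\langle\omega^\pi_{\hat P},u\rangle .$$

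Find $\pi$ maximizing $J_{\hat P}(\pi)+\lambda b(\pi)$. Stop if $b(\pi)\le\lambda^{-2}$ or if $G\lambda^2$ episodes have been played. Otherwise play $\pi$. With $\kappa=10S\iota$, the output is $\hat P$ together with

$$\Pi=\{\pi:g_{\hat P}(\pi)\le4\kappa/\lambda\},\qquad Z=\{z:\max_{\pi\in\Pi}\omega_{\hat P}^\pi(z)\ge G^{-4}\},$$

and the uniform mixture $\pi_0\in\Pi$ of one maximizer for each $z\in Z$.

**Fit$(U,\hat P,Z,\Pi',p_0,n)$** estimates the transition density within $U$. Here $\Pi'$ is a convex compact set of policies and $p_0\ge0$. Sums run over the cells $y=(z,s')$ with $z\in Z$.

Take an orthonormal basis of each $U_h$ restricted to $Z$, and let $x_y$ list the values of all basis vectors at $y$. For a policy $\pi^\circ$ and radii $\sigma(y)>0$, put $\sigma_z=\sum_{s'}\sigma(z,s')$ and

$$p(y)=p_0(y)+\sigma(y)(1+\sigma_z),\qquad \varphi(z)=\sum_{s'}\frac{\sigma(y)^2}{p(y)},\qquad M=\frac IN+n\sum_y\omega^{\pi^\circ}_{\hat P}(z)\frac{x_yx_y^\top}{p(y)} .$$

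Choose $(\pi^\circ,\sigma)$ so that

$$\sigma(y)=\frac1{nS}+\sqrt{\iota\,x_y^\top M^{-1}x_y},\qquad \pi^\circ\in\arg\max_{\pi\in\Pi'}\langle\omega_{\hat P}^\pi,\varphi\rangle. \tag{1}$$

Play $\pi^\circ$ for $n$ episodes, obtaining visit counts $n(z)$ and $n(y)$. Let $\hat M=I/N+\sum_yn(z)x_yx_y^\top/p(y)$. *Reject* unless $\hat M\succeq M/4$. Otherwise return

$$\tilde P(y')=x_{y'}^\top\hat M^{-1}\sum_y n(y)x_y/p(y).$$

**Detect$(U,Q_0,\Delta)$** looks for a shift away from $Q_0\in\mathcal K(U)$. It runs Fit with $\hat P=p_0=Q_0$, all rows, $\Pi'=\{\pi:g_{Q_0}(\pi)\le\Delta\}$ and $n=c/\Delta^2$. It *flags* if Fit rejects or if $|\tilde P-Q_0|>2\sigma$ at some cell.

**Refine$(U,\Delta)$** follows Sketch$(1/(G\Delta))$ and finds a policy with gap $\mathcal O(\Delta)$. Let $\hat V$ be the optimal value function of $\hat P$, and put $v(y)=\hat V_{h+1}(s')-\hat P(z)\hat V_{h+1}$.

Start from $\Pi_0=\Pi$. For $\gamma_i=2^{-i}G^2\Delta$, from $i=0$ until $\gamma_i=\Delta$, run Fit with

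$$\Pi'=(1-G^{-2})\Pi_i+G^{-2}\pi_0,\qquad p_0=\hat P+1/N,\qquad n=c/\gamma_i^2 .$$

Then set

$$\tilde J_i(\pi)=J_{\hat P}(\pi)+\sum_{y:\,z\in Z}\omega^\pi_{\hat P}(z)\tilde P(y)v(y),\qquad \Pi_{i+1}=\Big\{\pi\in\Pi_i:\tilde J_i(\pi)\ge\max_{\Pi_i}\tilde J_i-4\gamma_i\Big\}.$$

If Fit rejects, set $\Pi_{i+1}=\Pi_i$. Output any policy in the last set.

**Audit** also follows Sketch$(1/(G\Delta))$, and scores every shift model. It plays $\pi_0$ for $2T$ consecutive blocks. In each block, every $z\in Z$ receives its own $2NG^4\iota$ episodes. The next state at the first visit to $z$ in those episodes is recorded as a one-hot vector. If some visit fails to occur, the audit is void.

Let $Y$ and $Y'$ average the records of the odd and even blocks. Let $\tau=\sqrt{G/T}$, and let $\mathsf R_U$ project onto the orthogonal complement of $U$ restricted to $Z$.

- A *long* audit has $T=G^3/\Delta^2$ and loss $\ell(U)=\mathbb I[\|\mathsf R_UY\|>\tau/2]$.
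- A *short* audit has $T=G^{-7}/\Delta^2$ and loss $\ell(U)=\langle\mathsf R_UY,\mathsf R_UY'\rangle/\tau^2$, clipped to $[-1,1]$.

One short audit may be too noisy to refute a model. Its loss is nearly unbiased, however, so evidence accumulates across segments.

The algorithms below group episodes into *rounds*, with one episode per *thread*. An idle thread plays the main thread's policy. A Hedge update with rate $\eta$ is $q(U)\propto q(U)e^{-\eta\ell(U)}$, starting from the uniform distribution on $\mathcal U$.

> **Algorithm 1: Track$(d,\epsilon)$**, for a power of two $\epsilon\in[K^{-1/2},1/B]$.
>
> **Main thread.** Run Exp3.S with exploration rate $\epsilon$ and sharing rate $1/K$. Its arms are the current *candidate* policies defined below.
>
> **Fine threads.** Each power of two $\Delta\in[\epsilon,\Delta_0]$ has a worker thread, a recorder thread and a distribution $q$. In each window of $4c/(\epsilon\Delta)$ rounds:
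>
> 1. The worker runs Sketch$(1/(G\Delta))$.
> 2. If $\Delta<G^8\epsilon$, the recorder runs a short audit. Otherwise it runs a long audit with probability $G^{-10}$. During an audit the worker also plays $\pi_0$, independently.
> 3. The worker draws $U\sim q$ and runs Refine$(U,\Delta)$.
>
> At the end of the window, the output of Refine becomes the candidate. If an audit was completed and is not void, update $q$ with rate $G^{-21}$ (short) or $1/2$ (long).
>
> Each step has budget $40c/\Delta$, multiplied by $G^{10}$ for a long audit. If the main thread's total return during a step exceeds the worker's by more than the budget, abandon steps 1–3. The next candidate is then an optimal policy of $\hat P$.
>
> **Coarse thread.** It has its own $q$ and a reference kernel $\hat P$, initially arbitrary. Its candidate is an optimal policy of $\hat P$. In each window of $m=c/\epsilon$ rounds:
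>
> 1. Draw $U\sim q$, and look for $Q_0\in\mathcal K(U)$ with $D_*(Q_0,\hat P)\le\alpha$. If one exists, then for each power of two $\Delta\in[\Delta_0,1]$, with probability $\Delta$, run Detect$(U,Q_0,\Delta)$ $\iota$ times. Raise an *alarm* if most runs at some $\Delta$ flag.
> 2. After an alarm, and otherwise with probability $1/T_0$, run Sketch$(G^{35})$. Place it uniformly in one of $T_0$ disjoint slots of length $T_0$ in the second half of the window.
> 3. If this produces $\hat P'$, give loss 1 to each $U$ for which $\hat P$ or $\hat P'$ has $D_*$-distance more than $\alpha$ from $\mathcal K(U)$, and loss 0 to the others. At the end of the window, update $q$ with rate $1/2$ and set $\hat P\leftarrow\hat P'$.

For the guess $d=SA$, Track uses no shift models. It sets $c=N\iota^5$ and keeps only the main thread and one worker for each power of two $\Delta\in[\epsilon,1]$. Windows and budgets are as above. In each window the worker runs the MVP algorithm (Zhang et al., 2024) for $c/\Delta^2$ episodes. Its candidate is the uniform mixture of the policies played.

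Algorithm 2 removes the inputs $d$ and $\epsilon$. Let $\mathcal D$ contain $SA$ and the powers of two in $[1,SA)$. Let $\Lambda$ be the known polylogarithmic factor in Lemma A.7.

> **Algorithm 2.** There are $w$ threads: a main thread, and a challenger for each $d'\in\mathcal D$ and each power of two $\delta\in[K^{-1/2},1/B]$. For each power of two $\epsilon\in[K^{-1/2},1/B]$ in increasing order, and each $\hat d\in\mathcal D$, run a *trial*:
>
> 1. The main thread starts a fresh Track$(\hat d,\epsilon)$.
> 2. Each challenger with $\delta\ge\epsilon$ divides the trial into blocks of $B/\delta^2$ rounds. On each block, independently with probability $\epsilon/\delta$, it runs a fresh Track$(d',\delta)$.
> 3. Let $X$ be the challenger's total return minus the main thread's on that block, and let $\theta_\delta=20\Lambda B/\delta$. If $X$ falls to $-\theta_\delta$, the challenge stops and scores 0. Otherwise it scores $\min\{B,\lfloor X/\theta_\delta\rfloor\}_+$ at the end of the block.
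> 4. The trial ends when the total score reaches $W=4wK\epsilon^2/B$.
>
> If no trial remains, play arbitrarily.

**Remark 3.1 (Computation).** The family $\mathcal U$ is exponentially large. Our results concern regret only.

## 4 Theoretical analysis

Throughout, $\tilde{\mathcal O}$ hides powers of $\log(SAHK)$.

**Theorem 4.1.** *For every sequence with $L$ segments and rank $d$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le\tilde{\mathcal O}\Big(\sqrt{H^3\min\{d,SA\}\,LK}+(SAH)^{C}\big(\sqrt K+L\big)\Big),$$

*where $C$ is an absolute constant.*

**Theorem 4.2.** *Let $S\ge3$, $A\ge2$, $H\ge6$, $2\le d\le SA$ and $K\ge dHL$. Every algorithm has expected regret $\Omega(\sqrt{H^3dLK})$ on some sequence with at most $L$ segments and rank at most $d$. This holds even if it knows the shift times and a shift model containing the kernels.*

**Remark (Minimax rate).** Fix $0<\beta<1$ and let $L=\lceil K^\beta\rceil$. For all $d\ge2$, once $K$ exceeds a polynomial in $SAH$, the minimax regret is

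$$\tilde\Theta\Big(\sqrt{H^3\min\{d,SA\}\,LK}\Big).$$

In this regime, not knowing how or when the environment shifts costs only logarithmic factors. For the slippery grid, the improvement over the earlier bounds is at least $\tilde\Omega(\sqrt{SA})$.

The coefficient of $\sqrt K$ in Theorem 4.1 must depend polynomially on $SA$, because a stationary MDP has $d=L=1$ (Domingues et al., 2021). The last term is also needed.

**Theorem 4.3.** *For every $a\ge1$ there are a horizon $H$ and infinitely many triples $(S,A,K)$ with $(SA)^a\le K\le A^H$ for which the following holds. Every algorithm has expected regret at least $K/2$ on some sequence with $d\le2$ and $L\le1+16HK/A$.*

**Remark (Frequent shifts).** In these instances $\sqrt{LK}=\mathcal O(K/\sqrt A)$. Taking $a$ large rules out every bound of the form $\tilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt{LK}+\mathrm{poly}(S,A,H)\sqrt K)$.

The proof of Theorem 4.1 rests on a separation of costs. With a good shift model, checking or restoring accuracy $\Delta$ costs $\tilde{\mathcal O}(dH/\Delta)$ in normalized regret. Learning the model has a polynomial cost, but that cost is not paid again at each shift. The reason is that one shift changes the expected loss of the correct model by only an inverse polynomial. All proofs are in Appendix A.

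## 5 Related work

**Non-stationary RL.** Sliding windows and restarts are analyzed by Gajane et al. (2018), Cheung et al. (2020) and Mao et al. (2021). Auer et al. (2019) and Wei and Luo (2021) handle an unknown number of shifts through random replays at many scales. Algorithm 2 adapts that idea to a learner that needs many segments before it becomes useful. Its proof does not use their analyses. The leading terms in these works depend on the size of the whole problem. Maity et al. (2026) reuse data under sparse changes, with known shift times and independent samples from every state-action pair.

**Learning shared structure.** If the subspace is known and nothing shifts, our setting is a linear mixture MDP (Ayoub et al., 2020; Zhou et al., 2021). The lower bound of Zhou et al. is linear in $d$, but uses exponentially many actions, so it is consistent with our $\sqrt d$.

Unknown subspaces have been studied for sequences of linear bandits (Qin et al., 2022; Duong et al., 2024, 2026; Khosravi and Huo, 2026). The closest work is Duong et al. (2024), which needs no task diversity but assumes known task boundaries and ellipsoidal action sets. Running Hedge over a net of subspaces with occasional full exploration is their idea. In our setting the boundaries are hidden, and shifts also change which rows can be observed.

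**Techniques.** Equation (1) combines optimal design (Kiefer and Wolfowitz, 1960) with reweighting in the style of Lewis weights (Cohen and Peng, 2015). The gap-weighted coverage of Sketch resembles that of Foster et al. (2021). Products of independent half-sample estimates appear in meta-learning (Kong et al., 2020). Theorem 4.2 adapts the standard construction of Domingues et al. (2021). Theorem 4.3 borrows the soundness argument of the sum-check protocol (Lund et al., 1992).

## 6 Conclusion and Discussion

An agent can learn how its environment shifts while the shifts are happening. After enough shifts, it pays for each one according to their rank, with only logarithmic dependence on the numbers of states and actions. This rate is optimal.

The improvement requires many shifts and long average segments, and we have not optimized the large exponent $C$. We assume a fixed initial state, known rewards and a sequence chosen in advance. Efficient algorithms, sharp lower-order terms and the discounted setting remain open.

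## A Proofs

### A.1 Notations

"With high probability" (w.h.p.) means with conditional probability at least $1-(NK)^{-10}$. For large $C_0$, every tail bound $e^{-\Omega(\iota)}$ below gives this, including union bounds over cells and times. Failures of these events contribute negligibly to expected regret. The symbol $\lesssim$ hides absolute constants.

A *shift* is an episode whose kernel differs from that of the preceding episode. A round is *marked* if it is the first round or contains a shift. A window is *clean* if it has full length and all its episodes share a kernel. We abbreviate $\omega_{\hat P}^\pi$, $J_{\hat P}$ and $g_{\hat P}$ by $\hat\omega^\pi$, $\hat J$ and $\hat g$.

### A.2 Useful Lemmas

We use the following standard facts.

**(F1)** For $f$ with values in $[0,1]$, both $|\mathbb E_\mu f-\mathbb E_\nu f|$ and $|\sqrt{\mathbb E_\mu f}-\sqrt{\mathbb E_\nu f}|$ are at most $D(\mu,\nu)$. Taking $n$ independent copies multiplies $D^2$ by at most $n$.

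**(F2)** For losses in $[-1,1]$ and $\eta\le1$, Hedge satisfies

$$\sum_i\langle q_i,\ell_i\rangle\le\sum_i\ell_i(U^\circ)+G/\eta+\eta\sum_i\langle q_i,\ell_i^2\rangle .$$

For losses in $\{0,1\}$ and $\eta=1/2$, this gives $\sum_i\langle q_i,\ell_i\rangle\le4G+2\sum_i\ell_i(U^\circ)$.

**(F3)** Run Exp3.S with our parameters on $j$ arms for $n\le K$ rounds. Against any fixed arm sequence with $\nu$ constant pieces, its expected regret is $\mathcal O(n\epsilon+j\nu\log(jK)/\epsilon)$ (Auer et al., 2002, Theorem 8.1). The proof uses only conditional unbiasedness of the reward estimates, so rewards may depend on the past.

**(F4)** Suppose independent positive semidefinite matrices of size at most $d$ have norm at most $1/\iota$, and their sum has mean $\succeq I/2$. Then the sum is $\succeq I/4$, except with probability $de^{-\iota/16}$ (Tropp, 2012).

**(F5)** On a stationary MDP with normalized rewards, MVP run for any $n\le K$ episodes has regret $\mathcal O\big(\sqrt{Nn\log^5(NK)}\big)$ w.h.p. (Zhang et al., 2024, Theorem 1).

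The first lemma is a version of the chain rule of Jayram (2009).

**Lemma A.1.** *For all $P,Q,\pi$, we have $D_\pi^2(P,Q)\le10\sum_z\omega_P^\pi(z)D^2(P(z),Q(z))$.*

**Lemma A.2 (Sketch).** *Run Sketch$(\lambda)$ with $\lambda\ge1$ on a fixed kernel $P$. W.h.p. it succeeds, meaning that its regret is at most $G\lambda$ and:*

*(a) $D^2(P(z),\hat P(z))\le S\iota\,u(z)$ for all $z$, and $D_*^2(P,\hat P)\le G/\lambda$.*

*(b) $\Pi$ contains the optimal policies of $P$. Every $\pi\in\Pi$ has $b(\pi)\le5\kappa/\lambda^2$, $D_\pi(P,\hat P)\le3\kappa/\lambda$ and $g_P(\pi)\le10\kappa/\lambda$.*

For $\lambda=1/(G\Delta)$, the last two quantities are at most $G^2\Delta$.

**Lemma A.3 (Fit).** *Equation (1) has a solution, and every solution satisfies:*

*(a) $\langle\hat\omega^\pi,\varphi\rangle\le4dH\iota/n$ for all $\pi\in\Pi'$, and $\sigma_z^2\le\varphi(z)(\|p_0(z)\|_1+\sigma_z+\sigma_z^2)$ for all $z\in Z$.*

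*When Fit runs on a fixed kernel $P$, the following hold w.h.p.*

*(b) If $\omega_P^{\pi^\circ}\ge\hat\omega^{\pi^\circ}/2$ on $Z$, it does not reject.*

*(c) Suppose $P\le Rp$ on $Z$ for some $R\ge1$, and $n\,\mathrm{dist}_Z(P,U)^2\le\min p$. Then Fit rejects, or $|\tilde P-P|\le\sqrt R\,\sigma+\mathrm{dist}_Z(P,U)$ on $Z$.*

**Lemma A.4 (Detect).** *Let $Q_0,Q\in\mathcal K(U)$ and $c/\Delta^2\le K$. Run on $Q_0$, Detect w.h.p. does not flag. Moreover, at least one of the following holds:*

*(i) run on $Q$, Detect flags w.h.p.;*

*(ii) every $\pi$ with $g_{Q_0}(\pi)\le\Delta$ has $g_Q(\pi)\le3\Delta$.*

**Lemma A.5 (Refine).** *Let $\Delta\le\Delta_0$. Refine uses at most $2c/\Delta^2$ episodes and outputs a policy in $\Pi$. Suppose Sketch succeeded on $P$ and $\mathrm{dist}_Z(P,U)\le\Delta/G$. Then on $P$, w.h.p., Refine has regret at most $34c/\Delta$ and its output has gap at most $8\Delta$.*

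**Lemma A.6 (Audit).** *Consider a fine window containing $\nu$ shifts, and condition on the history through its Sketch. Put $\ell=0$ if no update occurs. Let $\chi(U)$ indicate that the window is clean with kernel $P$, Sketch finished and succeeded, and $\mathrm{dist}_Z(P,U)>\Delta/G$. Then for every $U$,*

$$\mathbb E\,\ell(U)\ge\tfrac12G^{-10}\chi(U)-G^4\Delta\nu-K^{-2},\qquad \mathbb E\,\ell(U^\circ)\le G^4\Delta\nu+K^{-2}.$$

**Lemma A.7 (Track).** *Run Track$(d,\epsilon)$ on a fixed sequence of $K'\le K$ episodes with $L'$ segments. Suppose the rank is at most $d$, or $d=SA$. For a factor $\Lambda\ge1$ that is a fixed polynomial in $\iota$, the expected regret is at most*

$$\Lambda\big(K'\epsilon+(cL'+B)/\epsilon\big).$$

### A.3 Proof of Theorem 4.1

Call the smallest element of $\mathcal D$ that is at least $\min\{d,SA\}$ the *right guess*, and let $c$ be its constant. Put $\bar L=1+cL/B$ and $\epsilon^*=\sqrt{B\bar L/K}$.

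Condition on the start of a trial, and imagine its threads continued to the end of time. The main thread does not depend on the challengers. For a block $I$ of scale $\delta$, let $\mathrm{Reg}(I)$ be the sum of the main thread's gaps on $I$. Write $\delta_I=\delta$ and $\theta_I=\theta_\delta=20\Lambda\sqrt{B|I|}$.

On every prefix of a challenge, $X$ equals the main thread's regret minus the challenger's, up to two errors. The first is at most the number of marked rounds in $I$. The second is the sampling noise of the two threads, which is w.h.p. at most $2\sqrt{\iota|I|}$ by Azuma's inequality.

**A well-tuned trial usually does not end.** Suppose $\hat d$ is the right guess and $\epsilon\ge\epsilon^*$. By Lemma A.7, the main thread has expected regret at most $2\Lambda K\epsilon$. Also $L\le K\epsilon$.

The noise is at most $\theta_I/2$, and a positive score requires $X\ge\theta_I$. Hence a challenge scores at most $2(\mathrm{Reg}(I)+\#\text{marks in }I)/\theta_I$. Activation is independent of the main thread, so the expected total score is, up to a negligible term, at most

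$$w\cdot\frac{2\epsilon}{20\Lambda B}\,(2\Lambda K\epsilon+L)\le \frac W{8}.$$

By Markov's inequality, the trial ends with probability at most $1/4$.

**Every trial ends before its main thread loses much.** Split the rounds into at most $2\bar L$ intervals, called *stretches*, each with at most $B/c$ marks. Call a block *calm* if it lies within a stretch. For a calm block, put

$$\psi(I)=\min\{B,\lfloor\mathrm{Reg}(I)/\theta_I\rfloor-1\}_+ .$$

On a calm block, a challenger sees at most $3B/c$ segments. With the right guess, its expected regret is at most $5\Lambda B/\delta=\theta_I/4$. So its regret is at most $\theta_I/2$ with probability at least $1/2$. The two errors total at most $\theta_I/4$. When these bounds hold, the challenge is never stopped and scores at least $\psi(I)$.

Condition on the main thread's whole run, with its noise bounded as above. Each calm block then independently scores at least $\psi(I)$ with probability at least $\epsilon/(3\delta_I)$. Define

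$$\Sigma(t)=\sum_{I\text{ calm, ending by }t}\frac{\epsilon}{\delta_I}\psi(I).$$

Since $\psi\le B$, a Chernoff bound shows that w.h.p. the trial has ended by the first time that $\Sigma\ge6W+B\iota$. Each jump of $\Sigma$ is at most $2B$. Thus $\Sigma\lesssim W+B\iota$ throughout the trial.

Every calm block satisfies

$$\mathrm{Reg}(I)\le2\theta_I+2\sum_{I'\subseteq I}\theta_{I'}\psi(I'), \tag{2}$$

where $I'$ ranges over blocks. This is immediate if $\psi(I)=0$. It also holds for a shortest block, since there $\mathrm{Reg}(I)\le B^3\le B\theta_I$. In the remaining case $\psi(I)\ge1$, and we apply induction to the four children of $I$, whose thresholds are $\theta_I/2$.

Cover the part of each stretch that lies in the trial by maximal blocks, leaving fewer than $2B^3$ rounds uncovered. Except at the longest length, each stretch uses at most six blocks of each length. There are at most $K\epsilon^2/B$ longest blocks in total. By (2) and Cauchy–Schwarz, the main thread's regret in the trial is

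$$\lesssim\Lambda\Big(\sqrt{B\bar LK}+K\epsilon+\frac B\epsilon(W+B\iota)\Big)+B^3\bar L=\tilde{\mathcal O}\big(K\epsilon+\sqrt{cLK}+B^2\sqrt K+B^3L\big). \tag{3}$$

**Summing.** A challenger trails the main thread by at most $\theta_\delta+1$ per challenge. Its expected regret therefore exceeds the main thread's by $\mathcal O(\Lambda K\epsilon+\Lambda B/\epsilon+L)$. So (3) bounds the expected regret of the whole trial.

There are polylogarithmically many trials. The $j$th value of $\epsilon$ after the first one that is at least $\epsilon^*$ is reached with probability at most $4^{-j}$. Hence the terms $K\epsilon$ sum in expectation to $\tilde{\mathcal O}(K\epsilon^*)=\tilde{\mathcal O}(\sqrt{BK}+\sqrt{cLK})$.

The trials run out with probability $\mathcal O((B\epsilon^*)^2)$, which adds $\mathcal O(B^3\bar L)$ regret. Multiplying by $H$ to undo the normalization proves the theorem. ∎

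### A.4 Proof of Theorem 4.2

Let $A'=\min\{A-1,d-1\}$ and $S'=\min\{S-2,\lfloor(d-1)/A'\rfloor\}$. Then $d/6\le S'A'\le d-1$.

Step 1 sends the agent to one of $S'$ states uniformly at random. At steps $2,\dots,\lfloor H/2\rfloor$ it may wait or take one of $A'$ gambles. At later steps it can only wait. A gamble leads to an absorbing good or bad state. The good state pays 1 at each step after $\lfloor H/2\rfloor$, and there are no other rewards.

Each of the $S'$ states is thus a bandit with $k=A'(\lfloor H/2\rfloor-1)\ge2$ arms. Not gambling is dominated by every arm. One special arm succeeds with probability $1/2+\beta$, and the others with probability $1/2$.

Use $L$ segments of length at least $n=\lfloor K/L\rfloor$. Draw the special arms uniformly and independently across states and segments. At each step, all kernels lie in a fixed subspace of dimension at most $S'A'+1\le d$.

In a segment, each state is visited at least $n_0=\lceil n/(2S')\rceil\ge k$ times with probability at least $1/2$, independently of the special arms. For a suitable $\beta$, every strategy has expected regret $\Omega(\sqrt{kn_0})$ against the special arm in $n_0$ pulls (Auer et al., 2002, proof of Theorem 5.1). Other states and segments carry no information about this arm. The total expected regret is therefore $\Omega(LS'H\sqrt{kn_0})=\Omega(\sqrt{H^3dLK})$. ∎

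### A.5 Proof of Theorem 4.3

Choose $m$ with $t:=2^m-1>a(m+2)$. Let $H=mt+2$, let $q\ge8H$ be a large prime, and put $K=\lfloor(q/(m+1))^t/4\rfloor$.

The actions are the elements of $\mathbb F_q$. The states are the pairs $(x,y)\in\mathbb F_q^m\times\mathbb F_q$, together with a good and a bad state. The initial state is $(0,0)$. For large $q$ we have $(SA)^a\le K\le A^H$.

Draw $f$ uniformly from the $t$-dimensional space of multilinear polynomials on $\mathbb F_q^m$ with $f(0)=0$. Call $(x,y)$ *true* if $y=f(x)$.

At step $h\le mt$, let $i\equiv h\pmod m$. Action $b$ moves $(x,y)$ to $(x+\xi e_i,\,y+b\xi)$ for a random $\xi\in\mathbb F_q$. The move is *honest* if the state is true and $b=\partial_if(x)$. An honest move always leads to a true state. For any other move, at most one value of $\xi$ does so, because distinct affine functions agree at no more than one point. Call such a value *lucky*.

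Each of these steps has two kernels. The *off* kernel draws $\xi$ uniformly among the values that are not lucky. The *on* kernel selects the lucky value. If there is no lucky value, as for honest moves, both draw uniformly. In advance, turn each step of each episode on independently with probability $1/q$. Averaged over this choice, every $\xi$ is uniform.

At step $mt+1$, the agent moves to the good state if its state is true and no step of that episode is on. Otherwise it moves to the bad state. The only reward is 1, in the good state at step $H$. Each step has at most two kernels, so $d\le2$.

A reward requires every move of the episode to be honest. Until the first fully honest episode, the agent's view can therefore be coupled with a null process in which every $\xi$ is uniform and the final state is always bad. The null process is independent of $f$.

In any null episode, the points $x^{(1)},\dots,x^{(t)}$ reached after $m,2m,\dots,tm$ steps are independent and uniform. Let $\varrho$ be the rank of their evaluation functionals. Given the transcript, the episode is fully honest with probability at most $q^{-\varrho}$.

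Before each of these points is drawn, some nonzero polynomial in our space vanishes at all earlier ones. By the Schwartz–Zippel lemma, the rank then increases with probability at least $1-m/q$. Hence $\mathbb E\,q^{-\varrho}\le((m+1)/q)^t$. By a union bound, the agent ever receives a reward with probability at most $1/4$.

The optimal value is 1 in every episode with no step on. The expected regret is thus at least $K(3/4-H/q)\ge5K/8$. Also $\mathbb E[L-1]\le2HK/q$, so $L>1+16HK/q$ has probability at most $1/8$. Discarding those sequences leaves one with expected regret at least $K/2$. ∎

### A.6 Proof of Lemma A.1

Let $b$ denote the sum on the right. Under $P$, put $X_h=\prod_{i\le h}\sqrt{Q(y_i)/P(y_i)}$, where $y_i$ is the cell visited at step $i$. Then $X_h^2$ is a supermartingale, and $D_\pi^2=2(1-\mathbb EX_H)$. Given the past and $z_h$, the mean of $X_h$ is $X_{h-1}(1-D^2(P(z_h),Q(z_h))/2)$.

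Let $X$ be the value of the process when it first exceeds 2, or $X_H$ if it never does. Then $\mathbb EX\ge1-b$ and $\mathbb EX^2\le1$, so $\mathbb E(X-1)^2\le2b$. Since $x\le2(x-1)^2$ for $x\ge2$,

$$\mathbb EX_H\ge\mathbb E\big[X\,\mathbb I[X\le2]\big]\ge1-5b. \qquad∎$$

### A.7 Proof of Lemma A.2

Bernstein's inequality for each cell gives the first part of (a) at all times, w.h.p. Applying Lemma A.1 in both directions,

$$D_\pi^2(P,\hat P)\le\kappa\min\{b(\pi),\langle\omega_P^\pi,u\rangle\}. \tag{4}$$

Apply (F1) to the return and to $\frac1H\sum_hu(z_h)$. This gives

$$|J_P(\pi)-\hat J(\pi)|\le\frac{\lambda b(\pi)}2+\frac\kappa{2\lambda},\qquad b(\pi)\le4H\kappa\langle\omega^\pi_P,u\rangle. \tag{5}$$

The values of $u$ at the visited rows sum to at most $N(1+\log K)$. By Freedman's inequality, w.h.p. $\sum_t\langle\omega_P^{\pi_t},u_t\rangle\le N\iota$. Hence $\sum_tb_t(\pi_t)\le4H\kappa N\iota<G$. Every played policy has $b_t(\pi_t)>\lambda^{-2}$, so the cap on the number of episodes is not reached.

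By (5) and the choice of $\pi_t$,

$$g_P(\pi_t)\le\tfrac32\lambda b_t(\pi_t)+\kappa/\lambda\le2\kappa\lambda\, b_t(\pi_t).$$

The regret is therefore at most $8H\kappa^2N\iota\lambda\le G\lambda$.

At the stopping time, every $\pi$ satisfies $\hat J(\pi)+\lambda b(\pi)\le\max\hat J+1/\lambda$. That is,

$$b(\pi)\le\hat g(\pi)/\lambda+\lambda^{-2}. \tag{6}$$

Together with (4), this gives the rest of (a) and the bounds on $b$ and $D_\pi$ in (b).

By (5) and (6), $|J_P-\hat J|\le\hat g/2+\kappa/\lambda$. Comparing an optimal policy $\pi^*$ of $P$ with one of $\hat P$ gives $\hat g(\pi^*)\le\hat g(\pi^*)/2+2\kappa/\lambda$, so $\pi^*\in\Pi$. Finally, for $\pi\in\Pi$ we have $g_P(\pi)\le\hat g(\pi)+D_\pi+D_{\pi^*}\le10\kappa/\lambda$. ∎

### A.8 Proof of Lemma A.3

We have $\|x_y\|\le1$ and $M\succeq I/N$. The right sides of (1) therefore define a correspondence from the compact convex set

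$$\Pi'\times\Big[\tfrac1{nS},\ \tfrac1{nS}+\sqrt{N\iota}\Big]^{\text{cells}}$$

to itself. It has a closed graph and nonempty convex values. Kakutani's theorem gives a solution.

**(a)** Since $p\ge1/(nS)$, we have $\sigma(y)^2/p(y)\le2/(nS)+2\iota\,x_y^\top M^{-1}x_y/p(y)$. Summing against $\hat\omega^{\pi^\circ}$ and taking a trace gives

$$\langle\hat\omega^{\pi^\circ},\varphi\rangle\le2H/n+2dH\iota/n .$$

The policy $\pi^\circ$ maximizes the left side over $\Pi'$, which proves the first claim. The second is Cauchy–Schwarz.

**(b)** Both $M$ and $\hat M$ are block diagonal, with one block per step. The definition of $p$ gives $\varphi\le1$. After conjugation by $M^{-1/2}$, a visit to $z$ adds a matrix of trace at most $\varphi(z)/\iota\le1/\iota$. Split the term $I/N$ into small deterministic pieces and apply (F4) to each block.

**(c)** Fix a cell $y'$ at step $h$, and condition on the rows visited at step $h$ in all $n$ episodes. This fixes block $h$ of $\hat M$ and leaves the next states independent. If that block fails the test, Fit rejects. Otherwise, every cell $y$ at step $h$ has $x_y^\top\hat M^{-1}x_y\le4\sigma(y)^2/\iota$.

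By orthogonal projection, write $P(y)=x_y^\top\vartheta+\zeta(y)$ on $Z$. Then $\|\vartheta\|^2\le N$ and $\|\zeta\|=\mathrm{dist}_Z(P,U)$. With $f(y)=x_{y'}^\top\hat M^{-1}x_y/p(y)$,

$$\tilde P(y')-x_{y'}^\top\vartheta=-\frac{x_{y'}^\top\hat M^{-1}\vartheta}N+\sum_yn(z)\zeta(y)f(y)+\sum_y\big(n(y)-n(z)P(y)\big)f(y).$$

We have $\sum_yn(z)p(y)f(y)^2\le4\sigma(y')^2/\iota$ and $\sum_yn(z)\zeta(y)^2/p(y)\le1$. By Cauchy–Schwarz and $\hat M\succeq I/N$, each of the first two terms is at most $2\sigma(y')/\sqrt\iota$ in absolute value.

The third term is a centered sum of independent variables. Since $p\ge\sigma$, we have $|f|\le4\sigma(y')/\iota$. Since $P\le Rp$, the total variance is at most $4R\sigma(y')^2/\iota$. By Bernstein's inequality, this term is w.h.p. at most $\sqrt R\,\sigma(y')/2$ in absolute value. Adding $|\zeta(y')|$ proves (c). ∎

### A.9 Proof of Lemma A.4

Kernels in $\mathcal K(U)$ meet the distance condition of Lemma A.3(c), and their distance from $U$ is at most $\min\sigma$. On $Q_0$, parts (b) and (c) with $R=1$ show that w.h.p. there is no flag.

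Now let $R=\max_y|Q(y)-Q_0(y)|/\sigma(y)$. If $R\ge9$, then $Q\le Rp$. Unless Fit rejects, w.h.p. the maximizing cell has $|\tilde P-Q_0|\ge(R-\sqrt R-1)\sigma>2\sigma$. This is (i).

If $R<9$, we claim that $D^2(Q(z),Q_0(z))\le324\,\varphi(z)$ for every row. When $\sigma_z\le2$, we have $p\le4\max\{Q_0,\sigma\}$, so each cell satisfies

$$\big(\sqrt Q-\sqrt{Q_0}\big)^2\le\frac{81\sigma^2}{\max\{Q_0,\sigma\}}\le\frac{324\sigma^2}p .$$

When $\sigma_z>2$, Lemma A.3(a) gives $\varphi(z)\ge1/2$, while $D^2\le2$. This proves the claim.

Take any $\pi$ and write $g=g_{Q_0}(\pi)$. Mixing $\pi$, with weight $\min\{1,\Delta/g\}$, with an optimal policy of $Q_0$ gives a member of $\Pi'$. Lemmas A.1 and A.3(a) then yield

$$D_\pi^2(Q_0,Q)\le3240\cdot\frac{4dH\iota}n\max\{1,g/\Delta\}\le\max\{\Delta,g\}^2 .$$

Hence $\max J_Q\le\max J_{Q_0}+\Delta$. Also, $g\le\Delta$ implies $J_Q(\pi)\ge\max J_{Q_0}-2\Delta$. This is (ii). ∎

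### A.10 Proof of Lemma A.5

The first sentence follows from the definition of Refine. For the rest, let $\lambda=1/(G\Delta)$ and $\pi\in\Pi$.

**Linearization.** Put $\mathrm{adv}(z)=\hat V_h(s)-r(z)-\hat P(z)\hat V_{h+1}\in[0,1]$ and $e(z)=\sum_{s'}P(y)v(y)$. Along every trajectory,

$$\sum_hr(z_h)=\hat V_1(s_1)-\sum_h\mathrm{adv}(z_h)+\sum_hv(y_h). \tag{7}$$

Taking expectations gives $\hat g(\pi)=\langle\hat\omega^\pi,\mathrm{adv}\rangle$ and

$$J_P(\pi)-\hat J(\pi)-\langle\hat\omega^\pi,e\rangle=\langle\omega_P^\pi-\hat\omega^\pi,\ e-\mathrm{adv}\rangle .$$

By Lemma A.2, $|e(z)|\le\sqrt{S\iota u(z)}$. So each $f\in\{\mathrm{adv},e_+,e_-\}$ has $\langle\hat\omega^\pi,f\rangle\le4\sqrt H\kappa/\lambda$. By (F1),

$$|\langle\omega_P^\pi-\hat\omega^\pi,f\rangle|\le2D_\pi\sqrt{H\langle\hat\omega^\pi,f\rangle}+HD_\pi^2\le21H\kappa^2\lambda^{-3/2}.$$

Rows outside $Z$ contribute at most $\sqrt{NG^{-4}S\iota\,b(\pi)}\le G^{-3/2}/\lambda$ to $\langle\hat\omega^\pi,|e|\rangle$. Therefore

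$$\Big|J_P(\pi)-\hat J(\pi)-\sum_{z\in Z}\hat\omega^\pi(z)e(z)\Big|\le G\lambda^{-3/2}+G^{-3/2}/\lambda\le\Delta. \tag{8}$$

Under $\hat P$, the variables $v(y_h)$ are martingale differences. So (7) also gives

$$\sum_y\hat\omega^\pi(z)\hat P(y)v(y)^2\le2+2H\hat g(\pi)\le3. \tag{9}$$

**One phase.** Every policy in $\Pi'$ belongs to $\Pi$ and has $\hat\omega\ge G^{-7}$ on $Z$. Its true visit probabilities differ from these by at most $G^2\Delta$. By Lemma A.3(b), w.h.p. Fit does not reject.

For $z\in Z$ we have $u(z)\le5\kappa G^4/\lambda^2$, so $|P-\hat P|\le G^4\Delta\le1/N$ there. Thus $P\le p$. Also $n\,\mathrm{dist}_Z(P,U)^2\le c/G^2\le1/N$. Lemma A.3(c) gives $|\tilde P-P|\le\sigma+\Delta/G$ on $Z$.

By Lemma A.3(a), $\varphi(z)\le G^7\gamma_i^2\le G^{-21}$, and hence $\sigma_z\le1/(2H)$. With (9), this gives $\sum_y\hat\omega^\pi pv^2\le5$. For $\pi\in\Pi_i$ we also have $\langle\hat\omega^\pi,\varphi\rangle\le8dH\iota/n$. By Cauchy–Schwarz,

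$$\sum_{y:\,z\in Z}\hat\omega^\pi\,|\tilde P-P|\,|v|\le\sqrt{40dH\iota/n}+N\Delta/G\le\gamma_i .$$

Together with (8), this shows that $|\tilde J_i-J_P|\le2\gamma_i$ on $\Pi_i$.

By induction, an optimal policy survives every phase, and all gaps in $\Pi_{i+1}$ are at most $8\gamma_i$. The policy played in phase $i$ has gap at most $16\gamma_i+\Delta$. The regret is at most $\sum_i17c/\gamma_i\le34c/\Delta$. ∎

### A.11 Proof of Lemma A.6

A pair of blocks takes at most $G^5$ rounds. Suppose $\chi(U)=1$. Then $\pi_0$ has gap at most $G^2\Delta$ and visits each $z\in Z$ with probability at least $G^{-4}/(2N)$. A short audit has regret at most $1/\Delta$, and a long one at most $G^{10}/\Delta$. By Azuma's inequality, w.h.p. the budget is not exceeded. W.h.p. all the visits also occur, so an audit that starts produces an update.

Now consider any window. The recorder's data influence no thread before the window ends. Condition on the other threads during the audit and on the times of all first visits. This determines whether there is an update. If there is, the recorded next states remain independent, each with law $P^k(z)$ for its own episode $k$.

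Let $\bar P$ be the average of the kernels at the starts of the $T$ pairs of blocks. By convexity, $\bar P\in\mathcal K(U^\circ)$. At most $\nu$ pairs contain a shift. So on $Z$, both $\mathbb EY$ and $\mathbb EY'$ are within

$$\xi:=\frac{\sqrt{2N}\,\nu}T\le\frac{\tau\nu}{20\sqrt T}$$

of $\bar P$. For both kinds of audit, $\nu/\sqrt T\le G^4\Delta\nu$.

If $\nu>\sqrt T$, the claims follow from $|\ell|\le1$. Otherwise $\xi\le\tau/20$, and Hoeffding's inequality puts $Y$ and $Y'$ within $\tau/10$ of $\bar P$ w.h.p. Write $\rho=\mathrm{dist}_Z(\bar P,U)$.

For a long audit, $\tau=\Delta/G$. W.h.p. $U^\circ$ has loss 0, and a model with $\rho>\tau$ has loss 1. Losses are nonnegative and the audit starts with probability $G^{-10}$. Both claims follow.

For a short audit, $\tau=G^4\Delta$. We use the identity $\langle x,x'\rangle=\|\frac{x+x'}2\|^2-\|\frac{x-x'}2\|^2$. If $\rho>\tau/2$, it gives $\ell(U)\ge0.4^2-0.1^2$ w.h.p.

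If $\rho\le\tau/2$, then w.h.p. no clipping occurs. The unclipped loss is at most $NK$ in absolute value. By independence, up to a negligible error,

$$\mathbb E\,\ell(U)=\frac{\langle\mathsf R_U\mathbb EY,\mathsf R_U\mathbb EY'\rangle}{\tau^2}\in\Big[-\frac{\xi^2}{\tau^2},\ \frac{(\rho+\xi)^2}{\tau^2}\Big].$$

Here $2\xi^2/\tau^2\le\nu/\sqrt T$. For $U^\circ$ we have $\rho\le(NK)^{-10}$. When $\chi(U)=1$, both means equal $P$ on $Z$, and the expression equals $\rho^2/\tau^2>G^{-10}$. Both claims follow. ∎

### A.12 Proof of Lemma A.7

Suppose first that $d<SA$. The stated lengths show that all routines fit in their windows. There are at most $L'$ marked rounds, and each thread has at most $L'$ windows that are not clean.

**Step 1: fine candidates.** Fix $\Delta$. In a clean window, the main thread's mean return is at most the optimal value. By Lemmas A.2 and A.5 and Azuma's inequality, w.h.p. Sketch finishes and the new candidate has gap at most $G^2\Delta$. Unless the drawn model has $\chi(U)=1$, w.h.p. no step is abandoned and the gap is at most $8\Delta$.

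Let $F$ count the windows whose drawn model has $\chi(U)=1$. Averaging Lemma A.6 over $q_i$ gives

$$\tfrac12G^{-10}\,\mathbb EF\le\mathbb E\sum_i\langle q_i,\ell_i\rangle+G^4\Delta L'+1 .$$

A scale that uses short audits has at most $1+G^8K'\epsilon^2$ windows. For either kind of audit, (F2) and Lemma A.6 bound the right side by $\mathcal O(G^{22}+G^{-13}K'\epsilon^2+G^4\Delta L')$. Since $\Delta\le G^{-16}$,

$$\mathbb EF\lesssim G^{32}+G^{-3}K'\epsilon^2+G^{-2}L'.$$

Playing a candidate of gap $G^2\Delta$ for one window costs $4G^2c/\epsilon$. The total expected cost of these $F$ candidates is therefore

$$\mathcal O\big(K'\epsilon+(cL'+B)/\epsilon\big). \tag{10}$$

**Step 2: the coarse thread.** In a clean window with kernel $P$, call $U$ *ready* if $\mathcal K(U)$ contains kernels $Q_0$ and $Q$ with $D_*(Q_0,\hat P)\le\alpha$ and $D_*(Q,P)\le2\alpha$.

By Lemma A.2, a Sketch whose slot contains no shift is w.h.p. $\alpha$-accurate in $D_*$. So in a clean window, a model that is not ready receives loss 1 with probability at least $1/(2T_0)$.

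Because slots are random, the expected number of runs of Sketch that contain a shift is at most $L'/T_0$. Each inaccurate run causes at most two losses for $U^\circ$, and the initial reference causes at most one. By (F2), the expected number of clean windows whose drawn model is not ready is $\mathcal O(GT_0+L')$.

A run of Detect has at most $G^{33}$ episodes. By (F1), moving the kernel by $2\alpha$ in $D_*$ changes its flag probability by at most $1/10$. Lemma A.4 and the majority vote then have two consequences in a clean window.

- If $D_*(\hat P,P)\le\alpha$, then w.h.p. there is no alarm. An alarm makes the reference accurate. Hence w.h.p. the clean windows of each segment contain at most one alarm.
- Suppose $U$ is ready, and fix $\Delta$. Either running scale $\Delta$ raises an alarm w.h.p., or both the candidate and the policy played by Detect have $g_P\le3\Delta+4\alpha\le4\Delta$. Here we use that the candidate has $g_{Q_0}\le2\alpha\le\Delta$.

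Suppose $U$ is ready and the candidate has gap $g>4\Delta_0$. Choose the scale with $4\Delta<g\le8\Delta$. An alarm then occurs with probability at least $g/16$. We can therefore charge the cost $mg$ of such a window to alarms. Charging $m$ to each window that is not clean or not ready gives

$$\mathbb E\sum_t\big(\text{gap of the coarse candidate in round }t-4\Delta_0\big)_+\lesssim m(L'+GT_0)\lesssim\frac{cL'+B}\epsilon. \tag{11}$$

The same bound covers the thread's own episodes in windows that are not clean, are not ready, or have an alarm. In any other window, each scale contributes expected regret at most $\Delta\cdot\iota(c/\Delta^2)\cdot4\Delta=4\iota c$. The randomly started Sketch contributes at most 1. The episodes in which the coarse thread is active thus cost $\tilde{\mathcal O}(K'\epsilon+(cL'+B)/\epsilon)$.

**Step 3: the main thread.** Define a fixed comparator sequence for Exp3.S as follows. In each round, take the smallest fine scale for which more than two window lengths have passed since the last mark. If there is none, take the coarse candidate. This sequence has $\mathcal O(L'\log K)$ pieces.

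When scale $\Delta$ is selected, its previous window was clean and had the current kernel. Apart from the cost (10), the comparator's gap is then at most $8\Delta$.

- A scale $\Delta>\epsilon$ is selected for $\mathcal O(c/(\epsilon\Delta))$ rounds per mark, and so costs $\mathcal O(cL'/\epsilon)$.
- The scale $\epsilon$ costs $\mathcal O(K'\epsilon)$.
- The coarse candidate is selected for $\mathcal O(c/(\epsilon\Delta_0))$ rounds per mark. By (11), it costs $\mathcal O((cL'+B)/\epsilon)$.

By (F3), the main thread has expected regret $\tilde{\mathcal O}(K'\epsilon+(cL'+B)/\epsilon)$.

**Step 4: the other threads.** In each step, a worker trails the main thread by at most the budget plus one. The expected sum of the budgets in a window is $\mathcal O(c/\Delta)$, which is $\mathcal O(\epsilon)$ per round. The worker's expected regret therefore exceeds the main thread's by $\mathcal O(K'\epsilon+c/\epsilon+L')$.

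A recorder always plays the policy of its worker or of the main thread. The coarse thread, when idle, plays that of the main thread. Summing over the $\mathcal O(\log K)$ threads proves the lemma for $d<SA$.

For $d=SA$, (F5) shows that in a clean window, w.h.p., MVP has regret at most $c/\Delta$. It then stays within budget and its candidate has gap at most $\Delta$. Steps 3 and 4 apply with $F=0$. In the first $\mathcal O(c/\epsilon)$ rounds after each mark, the comparator takes any candidate. ∎
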